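\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\allowdisplaybreaks

\newcommand{\APS}{\mathsf{APS}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{Fair Allocation to Asymmetric Agents with General XOS Valuations:\\ Half of the AnyPrice Share up to One Good,\\ and More than a Quarter Outright}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the AnyPrice share (APS) for indivisible goods and agents with arbitrary entitlements. Chen, Li, Luo and Zhang proved that a $1/2$-APS allocation exists when the valuations are XOS with binary marginals. For general XOS valuations, the best proved ratio is $1/4$, due to Feige and Rashkovits.

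We show that the binary assumption can be dropped at the cost of one good. For all XOS valuations, there is an allocation in which every agent reaches half of her APS after adding at most one good. The factor $1/2$ is optimal, and the allocation can be found in polynomial time when each valuation is given as a list of additive functions. With no added good, we prove that a $0.254$-APS allocation always exists, which breaks the bound of $1/4$. The ratio rises to $1/2-\varepsilon$ if no agent values a good strictly between $\varepsilon$ and $1/2-\varepsilon$ times her APS. All three guarantees come from an entropy potential for sharing goods in proportion to bids.
\end{abstract}

\section{Introduction}

Suppose that $m$ indivisible goods are to be divided among $n$ agents whose entitlements may differ. The AnyPrice share (APS) of \citet{BEF} is the value that an agent can secure when her entitlement is her budget and an adversary sets prices that sum to one. With equal entitlements it is at least the maximin share (MMS) of \citet{Budish}. Neither share can always be given to all agents, so one asks which fraction of it can.

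For fractionally subadditive (XOS) valuations with binary marginals, \citet{CLLZ} settled this question. A $\frac12$-APS allocation exists for arbitrary entitlements and can be computed efficiently, and this matches an upper bound of \citet{KKM}. Their algorithm serves the agents in increasing order of the number of goods needed per unit of entitlement. It depends on the fact that all useful goods in a bundle have the same value.

Much less is known for general XOS valuations with arbitrary entitlements. \citet{FG25} obtained the ratio $\frac16$, and \citet{FR} recently raised it to $\frac14$. The latter paper reports that its method appears to give a ratio above $\frac14$, but it contains neither such a constant nor a proof. This leaves two questions. How much of the $\frac12$ guarantee survives without binary marginals? And is a ratio above $\frac14$ always attainable?

\begin{table}[t]
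\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Guarantee & Previous ratio & This paper\\
\hline
APS up to one good & $\frac14$ \cite{FR} & $\frac12$, tight (Theorem~\ref{thm:half}, Proposition~\ref{prop:tight})\\
\hline
APS, no good worth between $\varepsilon$ and $\frac12-\varepsilon$ & $\frac14$ \cite{FR} & $\frac12-\varepsilon$ (Corollary~\ref{cor:gap})\\
\hline
APS, no restriction & $\frac14$ \cite{FR} & $0.254$ (Theorem~\ref{thm:general})\\
\hline
\end{tabular}
\caption{Existence results for general XOS valuations and arbitrary entitlements. In the second row, values are measured relative to the agent's APS.}
\label{tab:results}
\end{table}

\subsection{Our Contribution}

Our results are for general XOS valuations and arbitrary entitlements; see Table~\ref{tab:results}.

First, the ratio of \citet{CLLZ} holds for all XOS valuations \emph{up to one good} (Theorem~\ref{thm:half}). When the valuations are listed explicitly, a simple bidding process finds such an allocation in polynomial time, without computing any APS value (Theorem~\ref{thm:poly}). The factor $\frac12$ cannot be improved, even if any fixed number of goods may be added (Proposition~\ref{prop:tight}).

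Second, we prove guarantees with no added good. A $\frac{100}{393}$-APS allocation always exists, where $\frac{100}{393}>0.254$ (Theorem~\ref{thm:general}). The numerical gain is small, but to our knowledge this is the first proof of a ratio above $\frac14$ in this setting. Moreover, only goods of intermediate value stand between our bound and $\frac12$. If every good is worth at most $\varepsilon$ or at least $\frac12-\varepsilon$ times each agent's APS, then a $(\frac12-\varepsilon)$-APS allocation exists (Theorem~\ref{thm:gap} and Corollary~\ref{cor:gap}). We do not settle whether an exact $\frac12$-APS allocation always exists.

In all the proofs, each agent spreads her entitlement as bids over some goods. Each good is divided in proportion to the bids on it, and the resulting fractional allocation is rounded. The bids are coordinated by the entropy of these divisions. This potential also controls an agent who asks for a tiny share of each of many goods. We can therefore treat high-value goods fractionally, with no loss. With equal entitlements such goods are simply handed out first, but with unequal entitlements that step can destroy another agent's APS.

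\subsection{Related Work}

For XOS valuations with equal entitlements, \citet{GHSSY} proved that the best MMS ratio lies between $\frac15$ and $\frac12$. The lower bound was later raised to $\frac3{13}$ \cite{AMSS}, to $\frac4{17}$ \cite{FG25}, and to $\frac5{16}$ by \citet{LS}. As reported in \cite{FR}, the proceedings version of \cite{FG26} gives ratios that tend to $\frac13$ as $n$ grows. Theorem~\ref{thm:general} does not improve the best bounds for equal entitlements. Constant MMS ratios are now known for subadditive valuations as well \cite{FF,NPS}.

The closest technique is the reservation theorem of \citet{LS}. There each agent chooses an auxiliary additive valuation and a threshold, a potential coordinates these choices, and a fractional allocation is rounded as in \citet{ST}. We use this plan too, together with their device of capping the largest coefficients. Their potential is an expected maximum of exponential random variables, and they remove valuable goods and pairs beforehand, using equal entitlements. What is new here is the potential, the fractional treatment of high-value goods, and the nonlinear thresholds of Section~\ref{sec:general}. The proof of \citet{FR} is different in kind: it maximizes price margins over integral allocations.

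Dividing goods in proportion to bids is the trading post of \citet{SS}. Entropy terms in the agents' spending also occur in the convex program of \citet{Shmyrev} for Fisher markets.

\section{Preliminaries}

Let $M$ be the set of $m$ goods and $N=\{a_1,\dots,a_n\}$ the set of agents. Agent $a_i$ has a valuation $v_i:2^M\to\mathbb R_{\ge0}$ and an entitlement $b_i>0$, where $\sum_i b_i=1$. An allocation $A=(A_1,\dots,A_n)$ is a partition of $M$. A fractional allocation consists of vectors $x_i\in[0,1]^M$ with $\sum_i x_{ig}\le1$ for every good $g$. For $z\in\mathbb R^M$ we write $z(S)=\sum_{g\in S}z_g$. We use $\log$ for the binary logarithm and $\ln$ for the natural one.

\subsection{Fairness Notions}

\begin{definition}[AnyPrice Share]
The APS of agent $a_i$ is
\[
\APS_i=\min_{p\ge0,\ p(M)=1}\ \max_{S\subseteq M,\ p(S)\le b_i}v_i(S).
\]
An allocation $A$ is \emph{$\alpha$-APS} if $v_i(A_i)\ge\alpha\APS_i$ for all $i$. It is \emph{$\alpha$-APS up to one good} if for every $i$ there is a good $g\in M$ with $v_i(A_i\cup\{g\})\ge\alpha\APS_i$.
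\end{definition}

By rescaling the prices, for every $p\ge0$ there is a set $S$ with
\begin{equation}\label{eq:aps}
v_i(S)\ge\APS_i\qquad\text{and}\qquad p(S)\le b_i\,p(M).
\end{equation}

\subsection{Valuation Functions}

\begin{definition}[XOS Function]
A valuation $v$ is XOS if there are finitely many vectors $l\in\mathbb R^M_{\ge0}$, called its \emph{clauses}, such that $v(S)=\max_l l(S)$ for all $S\subseteq M$.
\end{definition}

All valuations below are XOS. If $a_i$ values exactly $k$ goods positively, then $\APS_i>0$ if and only if $kb_i\ge1$. Indeed, when $k\ge1$, one of these goods always costs at most $1/k$, and all of them can be priced at $1/k$. We discard the agents whose APS is zero, without changing the other entitlements. From now on,
\[
\APS_i>0,\qquad b_i\ge 1/m,\qquad \textstyle\sum_i b_i\le1 .
\]

An \emph{APS vector} of $a_i$ is a vector $w$ with $w(M)\ge\APS_i$ that is obtained from one of her clauses by setting some coordinates (possibly none) to zero. There are finitely many APS vectors, and each satisfies $w(S)\le v_i(S)$ for all $S$. Every set of value at least $\APS_i$ contains the support of one.

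\subsection{Rounding}

For $w\in\mathbb R^M_{\ge0}$ and $x\in[0,1]^M$, define
\[
\val(w,x)=\int_0^\infty\big\lfloor x(\{g:w_g>t\})\big\rfloor\,dt .
\]
The next lemma is the standard rounding of \citet{ST}. We include its proof.

\begin{lemma}\label{lem:round}
Given a fractional allocation $(x_i)_i$ and vectors $w^i\in\mathbb R^M_{\ge0}$, one can compute in polynomial time an allocation $A$ such that, for every $i$,
\begin{enumerate}
\item[(a)] $w^i(A_i)\ge\val(w^i,x_i)$, and
\item[(b)] $w^i(A_i\cup\{g\})\ge w^i\cdot x_i$ for some good $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lay the shares of $a_i$ along the interval $[0,x_i(M)]$ in nonincreasing order of $w^i_g$. Call $[k-1,k]$ a slot of $a_i$ for each integer $1\le k\le x_i(M)$. The overlaps between slots and shares form a fractional matching that saturates all slots. Hence some integral matching assigns to every slot a good that overlaps it. Allocate the matched goods accordingly and the other goods arbitrarily.

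Let $G_t=\{g:w^i_g>t\}$. The first $\lfloor x_i(G_t)\rfloor$ slots of $a_i$ overlap only goods of $G_t$, so $|A_i\cap G_t|\ge\lfloor x_i(G_t)\rfloor$. Integrating over $t$ gives (a).

For (b), we may assume that $A_i\ne M$. Let $g$ be a heaviest good outside $A_i$. If $t\ge w^i_g$, then $G_t\subseteq A_i$. Otherwise $g\in G_t\setminus A_i$. In both cases $|(A_i\cup\{g\})\cap G_t|\ge x_i(G_t)$, and integrating gives (b).
\end{proof}

We will use two lower bounds on $\val$. Applying $\lfloor z\rfloor\ge z-1$ for $t\in[0,c]$ gives, for every $c\ge0$,
\begin{equation}\label{eq:val1}
\val(w,x)\ge\sum_g\min\{w_g,c\}\,x_g-c .
\end{equation}
If in addition $c'\ge c$ and $x(\{g:w_g\ge c'\})\ge1$, then the integrand is at least one on $[c,c')$, and so
\begin{equation}\label{eq:val2}
\val(w,x)\ge\sum_g\min\{w_g,c\}\,x_g+c'-2c .
\end{equation}

\section{APS up to One Good with General XOS Valuations}

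Section~\ref{sec:exist} introduces the potential and proves existence. Section~\ref{sec:poly} turns the proof into an algorithm, and Section~\ref{sec:upper} shows that the ratio is tight.

\subsection{The Existence of $\frac12$-APS Allocations up to One Good}\label{sec:exist}

Let $H(x)=-x\log x-(1-x)\log(1-x)$ be the binary entropy, and put
\[
\varphi(x)=\frac{H(x)}{2x}\quad(0<x\le1),\qquad\varphi(0)=+\infty .
\]
Thus $\varphi(\frac12)=1$ and $\varphi(1)=0$. Although $\varphi$ is not convex, it lies above its tangent at every point of $(0,\frac12]$.

\begin{lemma}\label{lem:tangent}
Let $\lambda(\theta)=-\log(1-\theta)/(2\theta^2)$. For all $\theta\in(0,\frac12]$ and $x\in[0,1]$,
\[
\varphi(x)\ge\varphi(\theta)-\lambda(\theta)(x-\theta).
\]
In particular, $\varphi(x)\ge2-2x$.
\end{lemma}

\begin{proof}
Differentiation gives $\varphi'=-\lambda$. The function $\lambda(x)=\frac1{2\ln2}\sum_{k\ge1}x^{k-2}/k$ is convex on $(0,1)$, with $\lambda(\frac12)=2$ and $\lambda'(\frac12)=(8-16\ln2)/(2\ln2)<0$. Hence $\lambda$ decreases on $(0,\frac12]$, so $\varphi$ is convex there. This proves the claim for $x\le\frac12$.

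The function $\varphi(x)-(2-2x)$ vanishes at $\frac12$ and at $1$. Its derivative $2-\lambda(x)$ is concave, vanishes at $\frac12$, and is positive just to the right of $\frac12$. So the function first increases and then decreases on $[\frac12,1]$, and is nonnegative there. Finally, the tangent at $\theta$ is at most $1$ at $x=\frac12$ and has slope $-\lambda(\theta)\le-2$. It therefore lies below $2-2x$ on $[\frac12,1]$.
\end{proof}

For $q,s\ge0$ define
\[
K(q,s)=\frac{q+s}2\,H\Big(\frac q{q+s}\Big),\qquad K(0,0)=0 .
\]
We have $K(q,s)=q\,\varphi(\frac q{q+s})$ for $q>0$, and $K(0,s)=0$. Since $H$ is concave and at most one,
\begin{equation}\label{eq:K}
K(q,s)+K(q',s')\le K(q+q',s+s'),\qquad K(q,s)\le\frac{q+s}2 .
\end{equation}
Taking $q'=0$ shows that $K$ is nondecreasing in $s$.

\begin{definition}[Request]
A \emph{request} is a pair $(q,T)$, where $q$ is a probability vector on $M$ and $T\ge0$. A vector $x\in[0,1]^M$ \emph{meets} the request if
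\[
\sum_{g\in\supp q}q_g\,\varphi(x_g)\le T .
\]
The request is \emph{affordable} for $a_i$ at prices $p$ if $\sum_gK(q_g,p_g/b_i)\le T$.
\end{definition}

Suppose that $a_i$ bids $b_iq_g$ on each good $g$, while the other agents bid $p_g$ on it in total. Affordability says exactly that her proportional shares meet her request. The key lemma states that if each agent can always respond to the others in this way, then all agents can be satisfied at once.

\begin{lemma}\label{lem:select}
Suppose that each agent $a_i$ has a finite set of requests such that, for every $p\ge0$ with $p(M)\le1-b_i$, one of them is affordable at $p$. Then there are a choice of one request per agent and a fractional allocation that meets every chosen request.
\end{lemma}

\begin{proof}
Consider any choice of requests $(q_i,T_i)_i$. Define the bids $y_{ig}=b_iq_{ig}$, their totals $Y_g=\sum_iy_{ig}$, and the shares $x_{ig}=y_{ig}/Y_g$, with $x_{ig}=0$ if $Y_g=0$. Let
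\begin{equation}\label{eq:potential}
\Psi=\frac12\sum_g\sum_{j:\,y_{jg}>0}y_{jg}\log\frac{Y_g}{y_{jg}}-\sum_jb_jT_j .
\end{equation}
Fix $i$ and put $p_g=Y_g-y_{ig}$, so that $p(M)\le1-b_i$. With zero terms omitted, the chain rule for entropy reads
\[
\sum_jy_{jg}\log\frac{Y_g}{y_{jg}}=\sum_{j\ne i}y_{jg}\log\frac{p_g}{y_{jg}}+Y_g\,H\Big(\frac{y_{ig}}{Y_g}\Big).
\]
The last term equals $2b_iK(q_{ig},p_g/b_i)$. Therefore
\begin{equation}\label{eq:split}
\Psi=\Psi_{-i}+b_i\Delta_i,\qquad
\Delta_i=\sum_gK(q_{ig},p_g/b_i)-T_i=\sum_{g\in\supp q_i}q_{ig}\,\varphi(x_{ig})-T_i,
\end{equation}
where neither $\Psi_{-i}$ nor $p$ depends on the request of $a_i$.

Now choose the requests to minimize $\Psi$. If $\Delta_i>0$ for some $i$, then switching $a_i$ to a request that is affordable at $p$ would decrease $\Psi$. Hence $\Delta_i\le0$ for every $i$.
\end{proof}

\begin{theorem}\label{thm:half}
Every instance with XOS valuations and arbitrary entitlements has an allocation that is $\frac12$-APS up to one good.
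\end{theorem}

\begin{proof}
Give $a_i$ the request $(w/w(M),1)$ for each of her APS vectors $w$. If $p(M)\le1-b_i$, then by \eqref{eq:aps} some APS vector has $p(\supp w)\le b_i$. Its request is affordable, because \eqref{eq:K} gives $\sum_gK(q_g,p_g/b_i)\le K(1,1)=1$.

Apply Lemma~\ref{lem:select}, and let $w^i$ be the vector that defines the chosen request $(q_i,1)$ of $a_i$. By Lemma~\ref{lem:tangent},
\[
1\ge\sum_{g\in\supp q_i}q_{ig}\,\varphi(x_{ig})\ge2-2\,q_i\cdot x_i .
\]
Thus $w^i\cdot x_i\ge\frac12w^i(M)\ge\frac12\APS_i$, and Lemma~\ref{lem:round}(b) completes the proof.
\end{proof}

\subsection{A Polynomial-time Algorithm}\label{sec:poly}

There is no need to minimize $\Psi$, or even to evaluate it. In Algorithm~\ref{alg}, any agent who receives less than half of what she bids for moves her bids to a cheap APS vector.

\begin{algorithm}[h]
\caption{$\frac12$-APS up to One Good}\label{alg}
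\begin{algorithmic}[1]
\Require The entitlements and, for each agent, the list of her clauses.
\Ensure An allocation that is $\frac12$-APS up to one good.
\State Set $q_i\gets0$ and $x_i\gets0$ for all $i$.
\While{some agent $a_i$ has $q_i\cdot x_i<\frac12$}
\State Set $p\gets\sum_{j\ne i}b_jq_j$.
\State Find an APS vector $w^i$ of $a_i$ with $p(\supp w^i)\le b_i(1-b_i/2)$.\label{line:find}
\State Set $q_i\gets w^i/w^i(M)$.
\State Set $x_{jg}\gets b_jq_{jg}/\sum_kb_kq_{kg}$ for all $j$ and $g$, where $0/0=0$.
\EndWhile
\State \Return the allocation given by Lemma~\ref{lem:round} for $(x_i)_i$ and $(w^i)_i$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:knapsack}
If $v_i$ has $L$ clauses, then line~\ref{line:find} can be carried out with $O(Lm^3)$ arithmetic operations, without knowing $\APS_i$.
\end{lemma}

\begin{proof}
Let $u=b_i^2/(2m)$. Define integer prices $\hat p_g=\lfloor p_g/u\rfloor$ and the budget $\hat b=\lfloor b_i(1-b_i)/u\rfloor\le2m^2$. For each clause $l$, maximize $l(S)$ subject to $\hat p(S)\le\hat b$ by the dynamic program for knapsack. Take the best pair $(l,S)$ and output $l$ restricted to $S$.

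Since $p(M)\le1-b_i$, the set in \eqref{eq:aps} is feasible for these knapsack problems. Hence $l(S)\ge\APS_i$. Moreover, $p(S)\le u\hat b+mu\le b_i(1-b_i/2)$.
\end{proof}

\begin{theorem}\label{thm:poly}
For rational entitlements and XOS valuations given as lists of rational clauses, Algorithm~\ref{alg} returns in polynomial time an allocation that is $\frac12$-APS up to one good.
\end{theorem}

\begin{proof}
At termination $w^i\cdot x_i\ge\frac12\APS_i$ for all $i$, so correctness follows from Lemma~\ref{lem:round}(b).

To count iterations, use \eqref{eq:potential} with $T_j=0$ while $q_j=0$, and $T_j=1$ afterwards. Identity \eqref{eq:split} still holds. Initially $\Psi=0$, and at all times $\Psi\ge-1$. When $a_i$ is selected, either $q_i=0$ and $\Delta_i=0$, or $\Delta_i\ge1-2\,q_i\cdot x_i>0$. After her move, \eqref{eq:K} gives
\[
\Delta_i\le K(1,1-b_i/2)-1\le-b_i/4 .
\]
So each iteration lowers $\Psi$ by at least $b_i^2/4\ge1/(4m^2)$, and there are at most $4m^2$ iterations. Each nonzero $q_j$ is a normalized restriction of an input clause, so all numbers have polynomial length. Lemma~\ref{lem:knapsack} now gives the claim.
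\end{proof}

\subsection{Upper Bound}\label{sec:upper}

Adding goods weakens the fairness requirement, so an upper bound for exact guarantees need not carry over. The following construction shows that this one does. A small instance of the same form appears in \cite{FR} for another purpose.

\begin{proposition}\label{prop:tight}
For every $\alpha>\frac12$ and integer $t\ge0$, there is an instance with equal entitlements and identical binary XOS valuations in which every allocation leaves some agent below $\alpha\APS_i$, even after any $t$ goods are added to her bundle.
\end{proposition}

\begin{proof}
Take $n$ agents and $n-1$ disjoint groups $G_1,\dots,G_{n-1}$ of $nk$ goods each, with $v(S)=\max_j|S\cap G_j|$. At any prices, the cheapest $(n-1)k$ goods of the cheapest group cost at most $1/n$. Hence $\APS_i\ge(n-1)k$. In any allocation, two agents attain their values in the same group, so one of them has value at most $nk/2$. Finally, $nk/2+t<\alpha(n-1)k$ when $n$ and $k$ are large.
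\end{proof}

\section{Multiplicative APS Guarantees with General XOS Valuations}

We now allow no added good. Fix a target $\tau_i>0$ for each agent. A good $g$ is \emph{large} for $a_i$ if $v_i(\{g\})\ge\tau_i$. An APS vector of $a_i$ is \emph{light} if its support contains no good that is large for her.

A request is \emph{safe} for $a_i$ if there is a vector $w\ge0$ with two properties: $w(S)\ge\tau_i$ implies $v_i(S)\ge\tau_i$, and $\val(w,x)\ge\tau_i$ for every $x$ that meets the request.

\subsection{Large Goods}

The next lemma disposes of large goods with no loss. It uses Lemma~\ref{lem:tangent} at points $\theta$ that may be close to zero.

\begin{lemma}\label{lem:large}
Suppose that for every agent $a_i$ and each of her light APS vectors $w$, there is a finite set of safe requests such that, for every $p\ge0$ with $p(\supp w)\le b_i$, one of them is affordable at $p$. Then some allocation satisfies $v_i(A_i)\ge\tau_i$ for all $i$.
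\end{lemma}

\begin{proof}
Give $a_i$ all the requests in the hypothesis. Let $B$ be the set of her large goods, and let $k=|B|$. If $k\ge1$, also give her the request $(q,\varphi(1/k))$ with $q$ uniform on $B$.

Any $x$ that meets this request has $x(B)\ge1$. For $k\ge2$ this follows by averaging Lemma~\ref{lem:tangent} with $\theta=1/k$ over $B$. For $k=1$ it holds because $\varphi$ vanishes only at $1$. So the request is safe, as witnessed by the vector that equals $\tau_i$ on $B$ and zero elsewhere.

Now let $p(M)\le1-b_i$. We show that some request of $a_i$ is affordable at $p$.
\begin{itemize}
\item If $k=0$, this follows from \eqref{eq:aps} and the hypothesis.
\item If $k\ge1$ and $p(B)\le(k-1)b_i$, then $\sum_gK(q_g,p_g/b_i)\le K(1,k-1)=\varphi(1/k)$, so the request on $B$ is affordable.
\item If $k\ge1$ and $p(B)>(k-1)b_i$, then $p(M\setminus B)<1-kb_i$. Keep the prices outside $B$, and reprice each good of $B$ at $(1-p(M\setminus B))/k>b_i$. The new prices sum to one, and every set that costs at most $b_i$ avoids $B$. Hence some light APS vector has $p(\supp w)\le b_i$, and the hypothesis applies.
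\end{itemize}
Lemma~\ref{lem:select} gives a fractional allocation that meets a safe request of every agent. Round it by Lemma~\ref{lem:round}(a), using the vectors that witness safety.
\end{proof}

It remains to construct requests for one agent and one light APS vector $w$. Scale her valuation so that $\tau_i=1$. Number the goods of $\supp w$ so that
\[
1>w_1\ge w_2\ge\cdots,\qquad\text{and put}\qquad D=\sum_{j\ge3}w_j .
\]
It is convenient to describe requests by unnormalized bids. For a nonzero vector $z\ge0$ supported in $\supp w$ and a number $C\ge0$, let $\langle z,C\rangle$ denote the request $(z/z(M),\,C/z(M))$. A vector $x$ meets it if and only if its \emph{cost} $\sum_{j\in\supp z}z_j\varphi(x_j)$ is at most $C$. As in the proof of Theorem~\ref{thm:half},
\begin{equation}\label{eq:unit}
\langle z,z(M)\rangle\text{ is affordable whenever }p(\supp w)\le b_i .
\end{equation}

\begin{lemma}\label{lem:easy}
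If $D\ge2$ or $w_3+w_4\ge1$, then some request $\langle z,z(M)\rangle$ is safe.
\end{lemma}

\begin{proof}
Since $\varphi(x)\ge2-2x$, meeting $\langle z,z(M)\rangle$ implies $z\cdot x\ge z(M)/2$.

If $D\ge2$, take $z_j=\min\{w_j,w_2\}$. Then \eqref{eq:val1} with $c=w_2$ gives $\val(w,x)\ge(2w_2+D)/2-w_2\ge1$.

If $w_3+w_4\ge1$, let $z$ be the indicator of the first four goods. Then $x_1+\dots+x_4\ge2$ and $x_1+x_2+x_3\ge1$, so $\val(w,x)\ge2w_4+(w_3-w_4)\ge1$.
\end{proof}

\begin{theorem}\label{thm:gap}
Consider an instance with XOS valuations and arbitrary entitlements, and let $\alpha\in(0,\frac12)$. Suppose that for each agent $a_i$, any two goods that are individually worth less than $\alpha\APS_i$ are together worth at most $(1-2\alpha)\APS_i$. Then an $\alpha$-APS allocation exists.
\end{theorem}

\begin{proof}
Take $\tau_i=\alpha\APS_i$. After scaling, every light APS vector has $w(M)\ge1/\alpha$ and $w_1+w_2\le1/\alpha-2$. Thus $D\ge2$, and the theorem follows from Lemmas~\ref{lem:large} and~\ref{lem:easy} together with \eqref{eq:unit}.
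\end{proof}

\begin{corollary}\label{cor:gap}
Let $0<\varepsilon\le\frac14$. If the valuations are XOS and no agent $a_i$ values a good strictly between $\varepsilon\APS_i$ and $(\frac12-\varepsilon)\APS_i$, then a $(\frac12-\varepsilon)$-APS allocation exists.
\end{corollary}

For $\varepsilon=\frac14$ the condition is vacuous, which gives another proof of the ratio of \citet{FR}.

\subsection{The Existence of $0.254$-APS Allocations}\label{sec:general}

Take $\tau_i=\APS_i/3.93$, so that $w(M)\ge3.93$ after scaling. By Lemma~\ref{lem:easy}, the light vectors that remain to be handled satisfy
\begin{equation}\label{eq:hard}
D<2\qquad\text{and}\qquad w_3+w_4<1 .
\end{equation}
We assume \eqref{eq:hard} in the next two lemmas. Put $r=1-w_2$. Since $w_1<1$, we have
\begin{equation}\label{eq:r}
0<r<D-1.93<0.07 .
\end{equation}
So two goods are almost large, and either of them needs only a small supplement from the other goods. Because $\varphi$ blows up at zero, modest bids can secure this supplement. To quantify this we use four bounds of the form $\varphi(x)\ge\kappa-\beta x$, valid for all $x\in[0,1]$, with
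\begin{equation}\label{eq:lines}
(\kappa,\beta)\in\{(2,\,2),\ \ (2.32,\,3),\ \ (2.94,\,6.2),\ \ (3.065,\,7.3)\}.
\end{equation}
They follow from Lemma~\ref{lem:tangent} at $\theta=0.5$, $0.3$, $0.125$ and $0.105$. To three decimals, the last three tangents are $2.326-2.859x$, $2.945-6.165x$ and $3.070-7.258x$.

\begin{lemma}\label{lem:three}
If $w_3\ge0.535$, then some request $\langle z,z(M)\rangle$ is safe.
\end{lemma}

\begin{proof}
Put
\[
c=1-w_3,\qquad\mu=w_3-0.07,\qquad E=1.93-w_3 .
\]
Then $\mu\ge c$ and $\mu+E=1.86$. By \eqref{eq:hard} and \eqref{eq:r}, the weights $w_j$ with $j\ge4$ are each less than $c$ and sum to more than $E$. Scale them down so that they sum to $E$; the resulting vector, still called $w$, remains a lower bound on $v_i$. Define
\[
z_1=z_2=\tfrac32\mu,\qquad z_3=\mu,\qquad z_j=w_j\quad(j\ge4),
\]
so that $z(M)=3\mu+1.86$.

Suppose that $\val(w,x)<1$. We must show that the cost $\Gamma$ of $x$ exceeds $3\mu+1.86$. Write $u=x_1+x_2$, $y=x_3$ and $V=\sum_{j\ge4}w_jx_j$. For each pair in \eqref{eq:lines},
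\begin{equation}\label{eq:cost3}
\Gamma\ge3\mu(2-u)+\mu\varphi(y)+\kappa E-\beta V .
\end{equation}

\emph{Case 1: $u+y<1$.} Inequality \eqref{eq:val1} gives $V<1+c(1-u-y)$. Using \eqref{eq:cost3} with $(2,2)$ and the bound $\varphi(y)\ge2.32-3y$, we get
\[
\Gamma>3\mu+(3\mu-2c)(1-u-y)+2.32\mu+2E-2\ge3\mu+0.32\mu+1.72 .
\]
This exceeds $3\mu+1.86$, because $\mu\ge0.465$.

\emph{Case 2: $u<1\le u+y$.} Inequality \eqref{eq:val2} with $c'=w_3$ gives $V<c+c(1-u)+c(1-y)$. Using \eqref{eq:cost3} with $(2,2)$ and the bound $\varphi(y)\ge2-2y$, we get
\[
\Gamma>3\mu+(3\mu-2c)(1-u)+2(\mu-c)(1-y)+2E-2c\ge3\mu+1.86 .
\]

\emph{Case 3: $u\ge1$.} Let $e=2-u-y$. We have $e>0$, since otherwise $\val(w,x)\ge2w_3>1$. Inequality \eqref{eq:val2} with $c'=w_2$ gives $V<r+ce$. Using \eqref{eq:cost3} and $\varphi(y)\ge2.32-3y$, we get
\[
\Gamma>2.32\mu+(3\mu-\beta c)e+\kappa(1.86-\mu)-\beta r .
\]
It therefore suffices to find a pair in \eqref{eq:lines} with
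\[
\beta c\le3\mu\qquad\text{and}\qquad(\kappa+0.68)\mu+\beta r\le1.86(\kappa-1).
\]
If $w_3\le0.8$, take $(2.32,3)$. Then $3c\le3\mu$, and $3\mu+3r\le2.4<1.86\cdot1.32$. If $w_3>0.8$, take $(2.94,6.2)$. Then $6.2c<1.24<3\mu$. Also $\mu\le0.93-r$, because $w_3\le w_2$. Hence
\[
3.62\mu+6.2r\le3.62\cdot0.93+2.58\cdot0.07<3.55<1.86\cdot1.94 .\qedhere
\]
\end{proof}

In the remaining case we offer two requests. The agent bids heavily on the first two goods when they are cheap, and lightly when they are expensive.

\begin{lemma}\label{lem:two}
If $w_3<0.535$, then there are two safe requests such that, for every $p\ge0$ with $p(\supp w)\le b_i$, at least one of them is affordable at $p$.
\end{lemma}

\begin{proof}
Put $c=0.535$, and let
\[
(D_0,r_0)=\begin{cases}(1.93,\ 0.02)&\text{if }D\le1.95,\\(1.95,\ 0.07)&\text{if }D>1.95.\end{cases}
\]
By \eqref{eq:r}, $D\ge D_0$ and $r\le r_0$. Scale down the weights $w_j$ with $j\ge3$ so that they sum to $D_0$. For a pair $(\kappa,\beta)$ in \eqref{eq:lines}, put $h=\beta c$ and consider the request $\langle z,C\rangle$ with
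\[
z_1=z_2=h/2,\qquad z_j=w_j\quad(j\ge3),\qquad C=h+2D_0-2 .
\]

\emph{Safety.} We claim that this request is safe provided that
\begin{equation}\label{eq:safe}
\beta(c+r_0)\le(\kappa-2)D_0+2 .
\end{equation}
Suppose that $\val(w,x)<1$. Write $u=x_1+x_2$ and $V=\sum_{j\ge3}w_jx_j$, and let $\Gamma$ be the cost of $x$. If $u<1$, then \eqref{eq:val1} gives $V<1+c(1-u)$. Since $h\ge2c$,
\[
\Gamma\ge h(2-u)+2D_0-2V>C+(h-2c)(1-u)\ge C .
\]
If $u\ge1$, then \eqref{eq:val2} with $c'=w_2$ gives $V<r_0+c(2-u)$. By \eqref{eq:safe},
\[
\Gamma\ge h(2-u)+\kappa D_0-\beta V>\kappa D_0-\beta r_0\ge C .
\]
In both cases $x$ does not meet the request, which proves the claim.

\emph{Affordability.} After normalization, the request puts mass $\eta$ on the first two goods and has threshold $1-\delta$, where
\[
\eta=\frac h{h+D_0},\qquad\delta=\frac{2-D_0}{h+D_0}.
\]
Let $p(\supp w)\le b_i$, and put $\sigma=(p_1+p_2)/b_i\in[0,1]$. Since $H''\le-4/\ln2$, we have $H(x)\le1-(2x-1)^2/(2\ln2)$. Together with \eqref{eq:K}, this gives
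\begin{align*}
\sum_jK(q_j,p_j/b_i)&\le K(\eta,\sigma)+K(1-\eta,1-\sigma)\\
&\le1-\frac{(\eta-\sigma)^2}{4\ln2}\Big(\frac1{\eta+\sigma}+\frac1{2-\eta-\sigma}\Big)\\
&\le1-\frac{(\eta-\sigma)^2}{2\ln2}\ \le\ 1-0.72(\eta-\sigma)^2 .
\end{align*}
So the request is affordable if $0.72(\eta-\sigma)^2\ge\delta$.

The table lists two requests for each value of $D_0$. The last column bounds $0.72(\eta-\sigma)^2$ from below on the indicated range of $\sigma$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$D_0$&$(\kappa,\beta)$&Inequality \eqref{eq:safe}&$\eta$&$\delta$&Range&$0.72(\eta-\sigma)^2$\\
\hline
$1.93$&$(2,\,2)$&$1.11\le2$&$<0.357$&$<0.0234$&$\sigma\ge0.538$&$>0.0235$\\
$1.93$&$(3.065,\,7.3)$&$4.0515\le4.05545$&$>0.669$&$<0.0120$&$\sigma\le0.538$&$>0.0123$\\
\hline
$1.95$&$(2,\,2)$&$1.21\le2$&$<0.355$&$<0.0166$&$\sigma\ge0.51$&$>0.0172$\\
$1.95$&$(2.94,\,6.2)$&$3.751\le3.833$&$>0.629$&$<0.0095$&$\sigma\le0.51$&$>0.0101$\\
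\hline
\end{tabular}
\end{center}
Each request is safe and is affordable on its range. For each value of $D_0$, the two ranges cover $[0,1]$.
\end{proof}

\begin{theorem}\label{thm:general}
Every instance with XOS valuations and arbitrary entitlements has a $\frac{100}{393}$-APS allocation, and hence a $0.254$-APS allocation.
\end{theorem}

\begin{proof}
Let $\tau_i=\APS_i/3.93$. A light APS vector that violates \eqref{eq:hard} is covered by Lemma~\ref{lem:easy} and \eqref{eq:unit}. One that satisfies \eqref{eq:hard} is covered by Lemma~\ref{lem:three} and \eqref{eq:unit} if $w_3\ge0.535$, and by Lemma~\ref{lem:two} otherwise. Thus the hypothesis of Lemma~\ref{lem:large} holds.
\end{proof}

\section{Concluding Remarks}

For asymmetric agents with general XOS valuations, the optimal APS ratio up to one good is exactly $\frac12$. With no added good, the optimal ratio lies between $0.254$ and $\frac12$.

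Three questions remain. The first is to close this gap. In our analysis, what keeps the ratio below $\frac13$ is bundles in which two goods reach the target together but not separately, so a better treatment of such pairs is the natural next step. The second is to extend Theorem~\ref{thm:poly} from explicit lists of clauses to demand oracles, and to make Theorem~\ref{thm:general}, which we proved only as an existence result, algorithmic. The third is whether the fractional treatment of large goods in Lemma~\ref{lem:large} improves the known guarantees for asymmetric agents with submodular valuations.

\end{document}
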